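# The Radio Range Required by Optimal Secure Two-Layer IoT Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A two-layer Internet of Things (IoT) network is $(k_1,k_2)$-resistant if it stays connected after any $k_1$ link attacks and its critical nodes stay connected after any $k_2$. The known optimal designs assume that any two devices can be linked. We ask how long their links must be. Suppose that some resistant network of non-protected links exists at the nominal radio range. By what factor must the range grow, in the worst case, before one with the minimum number of links exists? For $k_1\ge1$ and $\kappa=(k_2+1)/(k_1+1)\to\infty$, we show that this factor is $\Theta(\kappa^2)$. For odd $k_1$ and each fixed $0\le\varepsilon<1$, we determine up to $o(\kappa^2)$ the factor needed to use at most $1+\varepsilon$ times the minimum number of links. For even $k_1$, the leading terms of our bounds differ by the factor $1+1/k_1$. When $k_1+1\ge4\lceil\sqrt{k_2+1}\rceil$, the answer for both parities is asymptotic to $\frac{3(1-\varepsilon)^2}{2(1+\varepsilon)}\kappa^2$, whereas a factor of 19 suffices with twice the minimum number of links.

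**Index Terms**—Optimal Design, Two-Layer Networks, Connectivity, Radio Range, Graph Powers

## I. Introduction

IoT networks combine devices of unequal importance. In a battlefield network, for example, unmanned aerial vehicles (UAVs) may have to withstand much more jamming than the soldiers they support. Chen, Touati and Zhu [1] modeled this with two security levels $k_1\le k_2$ and found the cheapest resistant networks under conditions on the layer sizes. When protecting a link is expensive, their optimal design uses only non-protected links and gives every node exactly the degree that its security level demands.

That model allows a link between any two devices, and its authors suggest choosing among the optimal topologies by communication distance. This raises a question that, to our knowledge, has not been studied. *If the devices are close enough to form some resistant network, are they nearly close enough to form an optimal one?*

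Unequal security levels create an obstruction. A squad of about $k_2/2$ UAVs can supply only half of its required degree internally. If no other UAV is in range, about $k_2^2/4$ links must go to soldiers. Each soldier can take about $k_1$ of them without waste, and a resistant deployment may contain only about $k_1/3$ soldiers per hop. The squad may therefore have to reach across roughly $(k_2/k_1)^2$ hops. We prove that no deployment is asymptotically worse than two arrangements of such squads.

The contributions are as follows. The asymptotic results concern non-protected links, $k_1\ge1$, and a ratio of security levels tending to infinity.

1. We give two families of deployments in which saving links forces long links.
2. We construct, for an arbitrary deployment, a resistant network that asymptotically matches these lower bounds when $k_1$ is odd, the parity assumed in [1]. For even $k_1$ it matches them within $1+1/k_1$. This gives the trade-off between links and range, including the exact optimum.
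3. We determine the leading term under the layer-size conditions of [1], and identify a regime in which doubling the number of links reduces the range factor to a constant.

### A. Related Work

Minimum-size networks without range limits go back to Harary [2] for uniform requirements and to Frank and Chou [3] for non-uniform ones. Protected links were studied in [4] for one layer and in [1] for two. Flexible graph connectivity [5] and its multi-tier extension [6] seek cheap resistant subgraphs of a fixed graph. We instead ask how much that graph must be enlarged to contain an unrestricted optimum.

The closest metric results concern total length. Chan, Fung, Lau and Yung [7] give constant-factor approximations for degree-bounded network design with metric costs. Cornelissen *et al.* [8] obtain connected regular networks by combining a factor with a tour, and we also treat degrees and connectivity separately. These results do not bound the longest link. For $k_1=k_2=1$, the optimum is a Hamiltonian cycle, and tripling the range suffices by the theorem of Sekanina and Karaganis [9], [10]. Our results show that no absolute constant works for two levels.

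The count for a single squad is the extremal case of the Zverovich–Zverovich condition for degree sequences [11], sharpened in [12]. Chains of cliques and the counting of distance levels come from work on maximum diameter [13]. We also use the factor theory of Tutte and Lovász [14], [15] and Mader's splitting-off theorem [16], [17].

### B. Organization of the Paper

Section II formulates the problem. Section III proves the lower bound and gives the matching construction. Section IV contains two case studies, and Section V concludes.

## II. Range-Limited Two-Layer IoT Network Design Formulation

The node set is $\mathcal S_1\cup\mathcal S_2$, with $n_i=|\mathcal S_i|$ and $n=n_1+n_2$. We call the nodes of $\mathcal S_1$ *soldiers* and those of $\mathcal S_2$ *UAVs*. Write
$$a=k_1+1,\qquad b=k_2+1,\qquad \kappa=b/a,\qquad \Sigma=n_1a+n_2b .$$
We assume:

- (A1) $1\le k_1\le k_2$.
- (A2) $n_1\ge1$ and $n_2\ge2$.

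A network is a simple graph of non-protected links. It is *$(k_1,k_2)$-resistant*, or simply *resistant*, if every cut has at least $a$ links and every cut separating two UAVs has at least $b$ links.

A *deployment* is a resistant graph $G$, whose edges are the pairs within nominal range. The *span* of a link is the distance between its ends in $G$. Let $m_t$ be the least number of links in a resistant network with all spans at most $t$, and let $m_\infty$ be the minimum without a span limit. Counting degrees, and counting the links that meet $y$ given UAVs, we have
$$m_\infty\ge\lceil\Sigma/2\rceil,\qquad 2m_\infty\ge y(2b-y)\quad(0\le y\le n_2).\tag{1}$$

**Definition 1 (Range factor).** For $\varepsilon\ge0$, let $\tau_\varepsilon=\tau_\varepsilon(a,b)$ be the least integer $t\ge1$ such that $m_t\le(1+\varepsilon)m_\infty$ for every deployment.

If the devices lie in a metric space and the nominal range is $\rho$, a link of span $t$ has length at most $t\rho$. Conversely, distance in $G$ is itself a metric. Thus $\tau_\varepsilon$ is the worst-case increase in range over all metric placements.

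***Remark:*** Three optimal designs appear in [1]. The protected spanning tree $s^D_{n-1}$ can always be chosen inside $G$. The design $s^D_{n_2-1}$ places a protected tree on the UAVs alone, so it must cross the gaps between them, which can be arbitrarily long. We study the remaining design $s^D_0$, a resistant network with no protected links and the fewest non-protected ones.

## III. Analytical Results and Range-Optimal Network Design

We first bound $\tau_\varepsilon$ from below, then develop the tools for building networks with short links, and finally prove the main result. Define
$$\mu_1=\max\Big\{\frac{a+1}3,\frac{\lceil2\sqrt a\rceil}2\Big\},\qquad \mu_2=\max\Big\{\frac{a+1}3,\frac{\lceil2\sqrt b\rceil}2\Big\}.$$
These measure how few nodes per hop a deployment can have, in general and between two UAVs respectively. Put
$$\theta=\frac{\mu_1}{\mu_2}\le1,\qquad R=\frac{b^2}{4a\mu_1}.$$
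Since $a/3\le\mu_1\le a$, we have $\kappa^2/4\le R\le3\kappa^2/4$. For fixed $\varepsilon\in[0,1)$, with $x_+=\max\{x,0\}$, let
$$\psi_1=\frac{(1-2\varepsilon)_+^2}{1-\varepsilon},\qquad \psi_2=\frac{2\theta(1-\varepsilon)^2}{1+\varepsilon},\qquad \psi=\max\{\psi_1,\psi_2\}.$$

All asymptotic notation refers to $\kappa\to\infty$, uniformly over $a\ge2$ and over deployments. It may depend on $\varepsilon$ and on the constants fixed in a proof.

### A. A Lower Bound on the Range

**Proposition 1 (Lower bound).** *For fixed $\varepsilon\in[0,1)$, we have $\tau_\varepsilon\ge(\psi-o(1))R$.*

The proof uses the following graphs.

***Trees of Stations:*** Replace each vertex of a tree by a clique, called a *station*, and join adjacent stations completely. Suppose that all degrees are at least $a$, and that the sizes of any two adjacent stations have product at least $c\ge a$. Cuts then have three properties.

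- A cut with a whole station on each side has at least $c$ edges. Indeed, a flow of value $c$ can be sent along the tree path, spread evenly over the edges between consecutive stations.
- Every other cut has at least $a$ edges. One of its sides contains no whole station, so every node on that side has a neighbor across the cut. The cut size is then at least the degree of any node on that side.
- A cut that splits a station of $b+1$ nodes has at least $b$ edges.

*Proof of Proposition 1.* Suppose that the UAVs form squads of size $y$, that different squads are more than $t$ apart, and that $N$ soldiers are within distance $t$ of a UAV. In a resistant network with spans at most $t$, at least $n_2(b-y/2)$ links meet UAVs. None of these meets the other $n_1-N$ soldiers. Hence
$$2m_t\ge n_2(2b-y)+(n_1-N)a.\tag{2}$$
Fix $\eta>0$. For $i=1,2$ and each integer $1\le t\le(\psi_i-\eta)R$, we exhibit a deployment with $m_t>(1+\varepsilon)m_\infty$ when $\kappa$ is large.

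*Case 1: One squad ($i=1$).* Here $\varepsilon<1/2$. Set
$$n_2=y=\Big\lfloor\frac{(1-2\varepsilon)b}{2(1-\varepsilon)}\Big\rfloor,\qquad M=\Big\lceil\frac{b-y+1}{a}\Big\rceil,\qquad n_1=yM.$$
For large $\kappa$ we have $y>a$ and $n_1>b+2a$. Use a path of stations. The first has $b+1$ nodes and contains all UAVs. The subsequent sizes repeat a pattern:

- for $2\le a\le7$, two integers, as equal as possible, with sum $\lceil2\sqrt a\rceil$;
- for $a\ge8$, three integers, as equal as possible, with sum $a+1$.

Any three consecutive sizes sum to at least $a+1$, and any two have product at least $a$. This is checked directly for $a\le10$ and follows from $(a-1)^2/9\ge a$ for $a\ge11$. Once fewer than $2a$ soldiers remain, put them in a last station, which then has at least $a$ nodes. The cut properties show that this is a deployment. The pattern has mean at most $\mu_1$, so
$$Na\le a\mu_1t+O(ab)=\frac{tb^2}{4R}+o(b^2).$$

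To bound $m_\infty$, join all UAVs to each other and order them cyclically. For each of the $y$ windows of $a$ consecutive UAVs, join $M$ soldiers to all nodes of that window, using each soldier once.

A cut separating UAVs contains at least $y-1$ clique links. It also splits at least two consecutive pairs. Each pair lies in $a-1$ windows, and these two sets of windows differ, so at least $a$ windows are split. The cut therefore has at least $y-1+aM\ge b$ links. Any other cut has only soldiers on one side and has at least $a$ links. Thus
$$2m_\infty\le y^2+2yMa\le y(2b-y)+o(b^2).$$
Using (2) and $n_1a\ge y(b-y)$, we obtain
$$2m_t-2(1+\varepsilon)m_\infty\ge y(b-y)-\varepsilon y(2b-y)-\frac{tb^2}{4R}-o(b^2)=\Big(\psi_1-\frac tR\Big)\frac{b^2}4-o(b^2)>0.$$

*Case 2: Several squads ($i=2$).* Let $y=\lfloor(1-\varepsilon)b/2\rfloor$ and fix an even integer $\nu\ge4/(1-\varepsilon)$. Use a tree with $\nu$ legs of length $\lfloor t/2\rfloor+1$ meeting at a center. Each end station has $b+1$ nodes, of which $y$ are UAVs. Every other station has $\lceil\mu_2\rceil$ soldiers.

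The cut properties hold with $c=b$, so this is a deployment, and its squads are more than $t$ apart. Since $\mu_2\to\infty$ and $t\le2\theta R$,
$$n_1a\le\nu\,\frac{tb^2}{8\theta R}+o(b^2).$$
We have $n_2>b$ and $n_1\ge a$. A $b$-edge-connected Harary network [2] on the UAVs, together with an $a$-edge-connected one on the soldiers and one UAV, gives
$$2m_\infty\le\Sigma+a+2.\tag{3}$$
By (2) and (3),
$$\frac{2m_t-2(1+\varepsilon)m_\infty}{\nu}\ge y(2b-y)-(1+\varepsilon)\Big(yb+\frac{tb^2}{8\theta R}\Big)-o(b^2).$$
The right side equals $\frac{(1+\varepsilon)b^2}{8\theta}\big(\psi_2-\frac tR\big)-o(b^2)$, which is positive. ∎

The stations of Case 1 can be placed at unit spacing on a line. For $\varepsilon<1/2$, quadratic growth therefore already occurs along a straight road.

### B. Networks with a Harary Backbone

We begin with two properties of all deployments.

**Proposition 2.** *Let $G$ be a deployment and $s\ge1$ an integer.*

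*(i) If $G$ has diameter at least $s$, every ball of radius $s$ has at least $\mu_1(s-1)$ nodes. If its center is a UAV at distance at least $s$ from another UAV, it has at least $\mu_2(s-1)$ nodes.*

*(ii) The nodes have a cyclic order in which nodes $j$ places apart are at distance at most $15\lceil j/a\rceil+4$.*

*Proof.* (i) Let $V_0,\dots,V_s$ be the distance levels from the center, and first suppose that all are nonempty. Three consecutive levels contain a closed neighborhood, hence at least $a+1$ nodes. The edges between $V_i$ and $V_{i+1}$ form a cut, so $|V_i||V_{i+1}|\ge a$ and $|V_i|+|V_{i+1}|\ge\lceil2\sqrt a\rceil$. In the second situation this cut separates UAVs, and $b$ replaces $a$ in these two inequalities. Grouping the levels in triples or in pairs gives the bounds. If $V_s$ is empty, the ball is the whole node set and contains the ball about an end of a diameter.

(ii) Choose a maximal set of centers at pairwise distance at least 3, and assign each node to a nearest center. Each resulting cluster has at least $a+1$ nodes, all within distance 2 of its center. Centers of adjacent clusters are within distance 5.

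The cube of a connected graph with at least three vertices is Hamiltonian [9], [10]. The clusters can therefore be ordered cyclically with consecutive centers within distance 15, which is trivial for one or two clusters. List the nodes cluster by cluster. A move of $j$ places crosses at most $\lceil j/a\rceil$ cluster boundaries. ∎

Put $q=\lceil\sqrt b\rceil$ and $h=2q$.

**Definition 2 (Backbone).** Take more than $2h$ cyclically ordered nodes, called *hubs*. Their *backbone* is the Harary network joining hubs at most $h$ places apart.

The backbone has degree only $O(\sqrt b)$, yet it reduces resistance to a condition on degrees.

**Proposition 3.** *Let $H$ be a network containing a backbone, and call the nodes that are not hubs spares. Suppose that each spare is adjacent to $a$ hubs and that each hub has at most one spare neighbor. If every hub has degree at least $a$, and every UAV is a hub of degree at least $b$, then $H$ is resistant.*

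*Proof.* A cut with no hub on one side has at least $a$ links and separates no UAVs. Consider a cut with hubs on both sides. Each window of $2q+1$ consecutive hubs is a clique. If some window has at least $q$ hubs on each side, the cut has at least $q^2\ge b$ links.

Otherwise, since shifting a window changes its counts by at most one, a single side $X$ has fewer than $q$ hubs in every window. Every hub in $X$ then has at least two hub neighbors outside $X$.

Let $X$ contain $j$ hubs and let $u$ be one of them, a UAV if possible. At most $j$ neighbors of $u$ lie in $X$. If $j\ge2$, the cut has at least $d_H(u)-j+2(j-1)\ge d_H(u)$ links. If $j=1$, the only possible neighbor of $u$ in $X$ is a spare, which has $a-1\ge1$ links leaving $X$. The cut again has at least $d_H(u)$ links. ∎

A soldier's degree may be too small for the backbone. We will therefore merge soldiers into groups and separate them afterwards. This is a simple instance of detachment, studied in general in [18]. Let $\bar a=2\lfloor a/2\rfloor$.

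**Proposition 4.** *Let $g\ge2$ be even, and let $z$ be a soldier of degree at least $g\bar a$ in a resistant network. One can replace $z$ by $g$ soldiers that share out its links, adding a perfect matching among them if $a$ is odd, so that the network remains resistant.*

*Proof.* Mader's theorem [16], [17] states the following. If $z$ has degree at least 4 in a 2-edge-connected multigraph, then some edges $zx,zy$ can be replaced by $xy$ without changing the maximum number of edge-disjoint paths between any two nodes other than $z$.

Such a step preserves 2-edge-connectivity, so we repeat it until $z$ has degree 2 or 3. The replaced pairs and the final two or three links partition the original links at $z$ into at least $g\bar a/2$ bundles. Distribute all the bundles, giving each new soldier at least $\bar a/2$ of them.

Edge-disjoint paths in the split multigraph yield edge-disjoint walks in the new network. Hence every cut separating old nodes has the required size. Any other cut has only new soldiers on one side. It has at least $a$ links if there is one such soldier, and at least $2\bar a\ge a$ links otherwise. ∎

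### C. Optimal Range and Construction of IoT Networks

#### 1) Optimal Range

The following is our main result.

**Proposition 5.** *For fixed $\varepsilon\in[0,1)$, as $\kappa\to\infty$,*
$$(\psi-o(1))R\le\tau_\varepsilon\le\Big(\frac a{\bar a}\,\psi+o(1)\Big)R.$$
*In particular, $\tau_0=\Theta(\kappa^2)$. If $k_1$ is odd, or if $k_1\to\infty$, then*
$$\tau_\varepsilon=\frac{b^2}{4a}\max\Big\{\frac{(1-2\varepsilon)_+^2}{(1-\varepsilon)\mu_1},\ \frac{2(1-\varepsilon)^2}{(1+\varepsilon)\mu_2}\Big\}+o(\kappa^2).$$

We need one more published result. For a function $f$ on nodes, $f(X)$ denotes its sum over $X$.

***Deficiency Formula*** [14], [15, Ch. 33]***:*** Let $\Gamma$ be a graph on $U$ and let $f:U\to\mathbb Z_{\ge0}$. Let $F$ be a subgraph with the most edges subject to $d_F\le f$. Then $\delta=f(U)-2|E(F)|$ satisfies
$$\delta=\max_{P,Q}\Big\{f(Q)-f(P)-\sum_{v\in Q}d_{\Gamma-P}(v)+\omega(P,Q)\Big\}.\tag{4}$$
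Here $P,Q\subseteq U$ are disjoint, and $\omega(P,Q)$ counts the components $K$ of $\Gamma-P-Q$ for which $f(K)$ plus the number of edges between $K$ and $Q$ is odd.

*Proof of Proposition 5.* By Proposition 1, only the upper bound remains. Fix $\eta\in(0,1)$ and let $t=\lceil(a/\bar a)(\psi+\eta)R\rceil$. Then $t=\Theta(\kappa^2)$ and
$$\bar a\mu_1t\ge(\psi+\eta)b^2/4.\tag{5}$$
We show that $m_t\le(1+\varepsilon)m_\infty$ for large $\kappa$. We may assume that $G$ has diameter greater than $t$, since otherwise $m_t=m_\infty$.

*Step 1: The backbone.* Set $g=2\lceil\kappa^{3/4}\rceil$, $A=g\bar a$ and $L=2g^2a$. Then
$$h=o(A),\qquad A=o(b),\qquad L+gb=o(\mu_1t).\tag{6}$$
By Proposition 2(i), $n\ge\mu_1(t-1)$. We can therefore divide the cyclic order of Proposition 2(ii) into at least three intervals, called *cells*, each with between $L$ and $2L$ nodes. Nodes in the same or consecutive cells are within distance $\ell=120g^2+4=o(t)$.

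In each cell, form as many disjoint groups of $g$ soldiers as possible. Treat each group as a single soldier, called a *pod*. The pods and UAVs form the set $U$ of hubs. The remaining soldiers, fewer than $g$ per cell, are the spares.

Each cell has at least $(L-g)/g\ge ga$ hubs. Join each spare to $a$ hubs of its cell, using no hub twice. Order the hubs cell by cell and add their backbone. As $h+2\le ga$, there are more than $2(h+2)$ hubs, and hubs at most $h+2$ places apart lie in the same or consecutive cells.

*Step 2: Degree available near a hub.* Give each hub a target degree: $D(v)=b$ for a UAV and $D(v)=A$ for a pod. Let $B_s(v)$ be the set of hubs all of whose original nodes are within distance $s$ of all original nodes of $v$.

We claim that for $s\in\{t/2,t\}$ and every set $Z$ of at most $b+5$ hubs,
$$D(B_s(v)\setminus Z)\ge(1-o(1))\,\bar a\mu s.\tag{7}$$
Here $\mu=\mu_1$ in general, and $\mu=\mu_2$ if $v$ is a UAV at distance at least $s$ from another UAV.

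To see this, take the cells that meet the ball of radius $\lfloor s\rfloor-2\ell$ about one node of $v$. All their hubs belong to $B_s(v)$. By Proposition 2(i), these cells contain at least $(1-o(1))\mu s$ nodes. At most a fraction $g/L=o(1)$ of their nodes are spares, and at most $g(b+5)=o(\mu s)$ belong to hubs in $Z$. Each remaining node contributes at least $\bar a$ to $D$. This proves (7), and also shows that $|B_t(v)|>b+5$.

*Step 3: Completing the degrees.* Let $\Gamma$ be the graph on $U$ joining distinct hubs $u,v$ whenever $u\in B_t(v)$ and $uv$ is not a backbone link. Let $f(v)$ be $D(v)$ minus the degree of $v$ after Step 1. Then
$$0<D(v)-2h-1\le f(v)\le D(v)-2h\le d_\Gamma(v).$$
Add the subgraph $F$ of the deficiency formula. Then add at most $\delta$ further edges of $\Gamma$ so that every hub has at least its target degree. The result is resistant by Proposition 3. Separate the pods one at a time by Proposition 4.

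We obtain a resistant simple network on the original nodes, with all spans at most $t$. Without the further edges, its degrees sum to $\Sigma-\delta$, including the matchings used when $a$ is odd. Consequently
$$2m_t\le\Sigma+\delta.$$
If $\delta\le1$, then $m_t\le\lceil\Sigma/2\rceil\le m_\infty$. We thus assume $\delta\ge2$. By (1), it suffices to prove $\delta\le2\varepsilon m_\infty$.

*Step 4: Bounding the deficiency.* Let $P,Q$ attain the maximum in (4). The pairs of hubs $h+1$ or $h+2$ places apart form a connected 4-regular spanning subgraph of $\Gamma$. Hence $P\cup Q\neq\emptyset$, because $\delta\ge2$, and $\omega(P,Q)\le4(|P|+|Q|)$.

For $v\in Q$, put $x_v=|B_t(v)\setminus P|\ge1$. Then $d_{\Gamma-P}(v)\ge x_v-1-2h$. For $u\in P$, (6) gives $f(u)-4\ge(1-o(1))D(u)$. Let $Q_1$ and $Q_2$ be the sets of pods and of UAVs, respectively, in $Q$ with $x_v\le D(v)+5$. Substituting in (4) and discarding the negative terms of the other hubs in $Q$ gives
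$$\delta\le\sum_{v\in Q_1\cup Q_2}\big(D(v)+5-x_v\big)-(1-o(1))D(P).\tag{8}$$

The key observation is that hubs competing for the same nearby hub are within range of each other. Precisely, for $u\in P$ let $Q^u=\{v\in Q:u\in B_{t/2}(v)\}$. By the triangle inequality, every $v\in Q^u$ has $Q^u\subseteq B_t(v)\setminus P$, so $x_v\ge|Q^u|$. Thus $\sum_{v\in Q^u}1/x_v\le1$. Multiplying by $D(u)$ and summing over $u\in P$,
$$\sum_{v\in Q}\frac{D(B_{t/2}(v)\cap P)}{x_v}\le D(P).\tag{9}$$

For $v\in Q_1\cup Q_2$, we may apply (7) with $Z=B_t(v)\setminus P$, which bounds $D(B_s(v)\cap P)$ from below. By (5), each $v\in Q_1$ then contributes $\Omega(b^2/A)$ to (9). The terms of $Q_1$ in (8) therefore total $O(A^2/b^2)D(P)=o(1)D(P)$, and
$$\delta\le\sum_{v\in Q_2}(b+5-x_v)-(1-o(1))D(P).\tag{10}$$
In particular, $Q_2\ne\emptyset$. There are two cases, corresponding to those of Proposition 1.

*Case 1: All UAVs are within distance $t$ of each other.* Put $y=|Q_2|$, so that $x_v\ge y$ for $v\in Q_2$. Applying (7) with $s=t$ to one such $v$, and using (5), we get
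$$D(P)\ge(1-o(1))(\psi+\eta)b^2/4.\tag{11}$$
By (1) and (10),
$$\delta-2\varepsilon m_\infty\le\big((1-2\varepsilon)b+5\big)y-(1-\varepsilon)y^2-(1-o(1))D(P).$$
For all $y\ge0$, the first two terms total at most $(\psi_1+o(1))b^2/4$. By (11), the right side is negative.

*Case 2: Two UAVs are more than $t$ apart.* Every UAV is then more than $t/2$ from another UAV. For $v\in Q_2$, (5) and (7) with $\mu=\mu_2$ give
$$D(B_{t/2}(v)\cap P)\ge(1-o(1))\frac{(\psi_2+\eta)b^2}{8\theta}\ge(1-o(1))\Big(\frac{(1-\varepsilon)^2}{4(1+\varepsilon)}+\frac\eta8\Big)b^2.$$
Let $w=(1-\varepsilon)b+5$. The term $\eta/8$ absorbs the errors, so (9) and the inequality $w^2/(4x)\ge w-x$ yield
$$(1+\varepsilon-o(1))D(P)\ge\sum_{v\in Q_2}\frac{w^2}{4x_v}\ge\sum_{v\in Q_2}(w-x_v),$$
where the $o(1)$ on the left is the one in (10). Substituting in (10),
$$\delta\le\varepsilon\big(b|Q_2|+D(P)\big)\le\varepsilon D(U)\le\varepsilon\Sigma\le2\varepsilon m_\infty .$$
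Since $\eta$ was arbitrary, the proof is complete. ∎

#### 2) Two Regimes

Which deployment is worst depends on how $a$ compares with $\sqrt b$.

**Corollary 1.** *Fix $\varepsilon\in[0,1)$ and let $\kappa\to\infty$.*

*I) Regime I: if $a\ge4\lceil\sqrt b\rceil$, then*
$$\tau_\varepsilon=\Big(\frac{3(1-\varepsilon)^2}{2(1+\varepsilon)}+o(1)\Big)\kappa^2.$$
*Moreover, $\tau_1\le19$ for every pair $a\le b$ in this regime.*

*II) Regime II: if $a=o(\sqrt b)$ and $k_1$ is odd, then $\tau_\varepsilon=(\psi_1+o(1))R$. Thus $\tau_\varepsilon=o(\kappa^2)$ exactly when $\varepsilon\ge1/2$.*

*Proof.* In Regime I, $a\to\infty$, $\theta=1$ and $R=(3/4+o(1))\kappa^2$. Also $\psi_1\le(1-\varepsilon)^3\le\psi_2$. In Regime II, $\theta\to0$. Both formulas follow from Proposition 5.

For the bound on $\tau_1$, make every node a hub, in the order of Proposition 2(ii). As $2h\le a<n$, the backbone exists and has spans at most 19. Add edges of $G$ at each node until it has its required degree. The network is resistant by Proposition 3 and has at most $nh+(\Sigma-2hn)\le2m_\infty$ links. ∎

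#### 3) Range under the Layer-Size Conditions of [1]

**Corollary 2.** *Let $k_1$ be odd. Consider only deployments with $n_1\ge a$, $n_2>b-a$, $n_1\ge n_2a/2$ and $n_2b$ even, as in [1, Proposition 3]. As $\kappa\to\infty$, the least $t$ for which all of them admit an $s^D_0$ network with spans at most $t$ is $(2\theta+o(1))R$. In Regime I, this is $(3/2+o(1))\kappa^2$.*

*Proof.* Take $\varepsilon=0$ and fix $\eta\in(0,1)$. For the lower bound, let $t\le(2\theta-\eta)R$ and use Case 2 of Proposition 1 with $\nu>4/\eta$. Add one more leg of the same form containing only soldiers, long enough that the size conditions hold. At most $t/2$ of its stations are within distance $t$ of a UAV. By (2) and (3),
$$2m_t-2m_\infty\ge n_2(b-y)-Na-a-2\ge\frac{(\nu+1)b^2}{8\theta}\Big(\frac{2\theta\nu}{\nu+1}-\frac tR\Big)-o(b^2)>0.$$

For the upper bound, repeat the proof of Proposition 5 with $2\theta$ in place of $\psi$. Only Case 1 changes. Let $x$ be the number of UAVs outside $P$. For $v\in Q_2$ we have $|Q_2|\le x\le x_v\le b+5$, so the sum in (10) is at most $x(b+5-x)$.

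If $b-x\le\eta b/8$, this sum is at most $(\eta/8+o(1))b^2$, and (11) makes the right side of (10) negative. Otherwise, $D(P)\ge b(n_2-x)\ge b(b-a-x)$, so that right side is at most $-(b-x)^2+o(b^2)<0$. Both cases contradict $\delta\ge2$. ∎

## IV. Case Studies

Two battlefield deployments on a straight road show the effect at finite sizes. Stations are one nominal range apart. In both, $(k_1,k_2)=(5,59)$, so $a=6$, $b=60$ and $R=60$.

### A. One UAV Squad

Place 31 UAVs and 30 soldiers at the first station. Follow it with 47 stations of $3,2,3,\dots,3$ soldiers and a last station of 7, for 155 soldiers in all. The network built in Case 1 of Proposition 1 has $\binom{31}2+155\cdot6=1395=\Sigma/2$ links and is therefore optimal.

In any resistant network, at least $31\cdot60-\binom{31}2=1395$ links meet UAVs. An optimal network thus has no link between two soldiers, and it needs 48 times the nominal range. At half that range, 65 soldiers cannot reach a UAV, so at least $1395+3\cdot65=1590$ links are required.

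### B. Two UAV Squads

Place 31 UAVs and 30 soldiers at each end of the road, with 31 stations of 8 soldiers between them. This deployment is resistant, and $(n_1,n_2)=(308,62)$ satisfies all the conditions of [1]. By [1, Proposition 2], an $s^D_0$ network has 2784 links.

Without a direct link between the squads, at least $2\cdot1395=2790$ links are needed. Every $s^D_0$ network therefore contains a link along the entire road, 32 times the nominal range.

## V. Conclusion

We have determined the worst-case radio range required by minimum-size two-layer networks of non-protected links as the ratio of security levels grows. The range grows quadratically in that ratio. For odd $k_1$, or $k_1\to\infty$, two arrangements of UAV squads give the leading term of the trade-off with the number of links. The leading constant for fixed even $k_1$ remains open, as does the constant for Euclidean placements, since our deployment with several squads uses a tree-like metric. Another direction is the corresponding trade-off for designs that mix protected and non-protected links.

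## References

[1] J. Chen, C. Touati, and Q. Zhu, "Optimal secure multi-layer IoT network design," arXiv:1707.07046.

[2] F. Harary, "The maximum connectivity of a graph," *Proc. Natl. Acad. Sci. USA*, vol. 48, 1962.

[3] H. Frank and W. Chou, "Connectivity considerations in the design of survivable networks," *IEEE Trans. Circuit Theory*, vol. 17, 1970.

[4] C. Bravard, L. Charroin, and C. Touati, "Optimal design and defense of networks under link attacks," *J. Math. Econom.*, vol. 68, 2017.

[5] D. Adjiashvili, F. Hommelsheim, and M. Mühlenthaler, "Flexible graph connectivity: Approximating network design problems between 1- and 2-connectivity," arXiv:1910.13297.

[6] K. Chandrasekaran, R. Jiang, and K. Kalathur, "Multi-tier flexible graph connectivity," arXiv:2608.28313.

[7] Y. H. Chan, W. S. Fung, L. C. Lau, and C. K. Yung, "Degree bounded network design with metric costs," *SIAM J. Comput.*, vol. 40, 2011.

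[8] K. Cornelissen, R. Hoeksma, B. Manthey, N. S. Narayanaswamy, and C. S. Rahul, "Approximability of connected factors," arXiv:1310.2387.

[9] M. Sekanina, "On an ordering of the set of vertices of a connected graph," *Publ. Fac. Sci. Univ. Brno*, no. 412, 1960.

[10] J. J. Karaganis, "On the cube of a graph," *Canad. Math. Bull.*, vol. 11, 1968.

[11] I. E. Zverovich and V. E. Zverovich, "Contributions to the theory of graphic sequences," *Discrete Math.*, vol. 105, 1992.

[12] G. Cairns, S. Mendan, and Y. Nikolayevsky, "A sharp refinement of a result of Zverovich–Zverovich," arXiv:1310.3992.

[13] L. Caccetta and W. F. Smyth, "Graphs of maximum diameter," *Discrete Math.*, vol. 102, 1992.

[14] L. Lovász, "Subgraphs with prescribed valencies," *J. Combin. Theory*, vol. 8, 1970.

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[16] W. Mader, "A reduction method for edge-connectivity in graphs," *Ann. Discrete Math.*, vol. 3, 1978.

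[17] A. Frank, "On a theorem of Mader," *Discrete Math.*, vol. 101, 1992.

[18] T. Jordán and Z. Szigeti, "Detachments preserving local edge-connectivity of graphs," *SIAM J. Discrete Math.*, vol. 17, 2003.
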